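# Rank Inversion in Optimal Transport Counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of rank preservation survives when multivariate counterfactuals are identified by optimal transport. De Sousa Ribeiro et al. (2025) take each causal mechanism to be a Brenier map from a common prior, and argue that the resulting counterfactuals keep individuals in order. We show that, for every absolutely continuous prior in dimension $d$, there are regular outcome laws for which a fraction at least $1-2^{1-d}-\varepsilon$ of all pairs of individuals is inverted. Ranks are nevertheless preserved on average, for all outcome laws, if and only if the prior is an isotropic Gaussian. For the uniform prior on the cube, the worst-case correlation between factual and counterfactual outcomes is bounded away from both $0$ and $-1$, uniformly in $d\ge2$. For Gaussian priors we compute it exactly. Finally, the cross-world covariance matrices allowed by standard Gaussian priors are exactly the completely positive semidefinite matrices.

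## 1 Introduction

Observational data determine the law of an outcome under each value of its parents, provided there is no hidden confounding. They do not determine which outcomes belong to the same individual. For scalar outcomes this gap is usually closed by *rank preservation*: if one individual has a larger outcome than another, the same would have been true under any intervention.

De Sousa Ribeiro et al. (2025) extend this strategy to images and other vector outcomes. Each mechanism is the optimal transport (OT) map from a fixed exogenous prior, and a counterfactual is computed by inverting one map and applying another. Their Theorem 4.12 states that, for the uniform prior on a cube, the counterfactual map $T^*$ satisfies
$$\langle T^*(x)-T^*(x'),\,x-x'\rangle>0. \tag{1}$$
They interpret this as excluding rank inversions between individuals, with consequences for fairness. However, their proof uses an inner product that changes from point to point, and a remark in their appendix notes that the Euclidean statement needs a further condition. Indeed, (1) can fail even for linear mechanisms (Appendix A).

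How badly can it fail? Each mechanism is monotone, so one might expect (1) to hold for most pairs, or at least on average. We settle both questions.

- **Most pairs.** No prior gives such a guarantee. All but an exponentially small fraction of pairs can be inverted (Theorem 4.1).
- **On average.** Exactly one prior gives such a guarantee, up to location and scale: the standard Gaussian (Theorem 4.3). We quantify the failure for the cube and for other Gaussians (Theorem 4.5).

We then determine every restriction that the Gaussian prior places on the cross-world covariance matrix of several interventions, when the outcome dimension is unrestricted (Theorem 4.8).

## 2 Related Work

Random vectors that are gradients of convex functions of one common variable were introduced as a multivariate form of comonotonicity by Ekeland et al. (2012). Puccetti and Scarsini (2010) and De Lara and Ganassali (2025) compare this notion with other extensions of monotone matching, and show that they differ. Dance and Bloem-Reddy (2024) study counterfactual maps that compose consistently. Braun et al. (2026) show that OT counterfactuals depend on the prior. We know of no earlier result on the proportion of inverted pairs, or on which priors control the sign of the correlation.

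The term *average rank preservation* is taken from Liang (2026), who uses the same quantity to select a coupling of two potential outcomes directly, without a prior.

Several of our tools are classical. Separating scales to obtain triangular maps from Brenier maps is an idea of Carlier et al. (2010). The Gaussian covariance representation is standard (Houdré et al., 1998). Its use with positive semidefinite Hessians appears in Hu's (1997) correlation inequality and in the Bass martingales of Backhoff-Veraguas et al. (2020). The sufficiency half of Theorem 4.3 follows directly from it, and our contribution there is the converse. Our treatment of the cube borrows the idea of controlling a variance by negative Sobolev norms of derivatives (Klartag, 2009). The completely positive semidefinite cone was studied by Laurent and Piovesan (2015), and it describes quantum correlations (Sikora and Varvitsiotis, 2017).

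## 3 Preliminaries

### 3.1 Optimal Transport Mechanisms

Throughout, a *prior* is an absolutely continuous probability measure $\rho$ on $\mathbb R^d$, and $d\ge2$ unless stated otherwise. We use McCann's (1995) form of Brenier's theorem: for any probability measure $\mu$ on $\mathbb R^d$, exactly one coupling of $\rho$ and $\mu$ has cyclically monotone support, and it is induced by the gradient of a convex function. This gradient is the *Brenier map*. It is almost everywhere invertible when $\mu$ is absolutely continuous.

**Definition 3.1 (Regular Law).** A law is *regular* if it has a smooth density, bounded above and below by positive constants, on a bounded open convex set.

Regular laws satisfy the assumptions that De Sousa Ribeiro et al. place on outcomes. Their Brenier potentials can be taken convex and Lipschitz on all of $\mathbb R^d$.

**Definition 3.2 (OT Counterfactual).** Let $\mu_a$ be the outcome law under parent value $a$, and let $T_a=\nabla\phi_a$ be the Brenier map from $\rho$ to $\mu_a$. An individual with exogenous noise $U\sim\rho$ has potential outcomes $X_a=T_a(U)$. For regular laws, the counterfactual map from $0$ to $1$ is $T^*=T_1\circ T_0^{-1}$.

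### 3.2 Cross-World Covariance

For functions with gradients in $L^2(\rho)$, define
$$V(\phi,\psi)=\mathbb E\big\langle\nabla\phi(U)-\mathbb E\nabla\phi(U),\ \nabla\psi(U)-\mathbb E\nabla\psi(U)\big\rangle .$$
For any bilinear form we abbreviate $V(\phi,\phi)$ to $V(\phi)$. When both variances are positive, put
$$\operatorname{corr}(\phi,\psi)=\frac{V(\phi,\psi)}{\sqrt{V(\phi)V(\psi)}}.$$

## 4 Rank Preservation: Theoretical Analysis

We state and discuss the results here. All proofs are in Appendix B.

### 4.1 Problem Statement

Draw two individuals $U,U'\sim\rho$ independently, and let $\Delta_a=T_a(U)-T_a(U')$. The pair is *inverted* if $\langle\Delta_0,\Delta_1\rangle<0$, which is (1) with the opposite sign. Ranks are *preserved on average* if
$$\tfrac12\,\mathbb E\langle\Delta_0,\Delta_1\rangle=V(\phi_0,\phi_1)\ge0 .$$
The second property has a direct meaning, because
$$\mathbb E|T_0(U)-T_1(U)|^2-\mathbb E|T_0(U)-T_1(U')|^2=-2V(\phi_0,\phi_1).$$
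When it fails, an individual's factual outcome is farther, in mean square, from their own counterfactual than from a stranger's.

The analyst chooses the prior, while the outcome laws come from the data. We therefore study the worst case over outcome laws, and define
$$r(\rho)=\inf\{\operatorname{corr}(\phi_0,\phi_1):\ \mu_0,\mu_1\text{ regular}\}.$$

### 4.2 The Proportion of Inverted Pairs

**Theorem 4.1 (Almost All Pairs Can Be Inverted).** For every prior on $\mathbb R^d$ and every $\varepsilon>0$, there are regular laws $\mu_0,\mu_1$ such that
$$\mathbb P\big(\langle\Delta_0,\Delta_1\rangle<0\big)\ \ge\ 1-2^{1-d}-\varepsilon .$$

**Remark 4.2.** More than 99% of pairs can be inverted in dimension eight. By a union bound, *every* pair in a random cohort of $o(2^{d/2})$ individuals can be inverted, with probability tending to one. The data do not force these inversions, since the direct Brenier map from $\mu_0$ to $\mu_1$ has none. They come from passing through the prior.

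### 4.3 Rank Preservation on Average

**Theorem 4.3 (Characterisation of the Gaussian Prior).** A prior $\rho$ preserves ranks on average for all regular outcome laws if and only if $\rho=\mathcal N(m,\sigma^2I)$ for some $m\in\mathbb R^d$ and $\sigma>0$.

**Remark 4.4.** In one dimension, increasing functions are nonnegatively correlated under every law, by Chebyshev's association inequality. Theorem 4.3 says that the extension to gradients of convex functions characterises the isotropic Gaussian. It fails for the uniform laws on the cube and on the ball.

**Theorem 4.5 (Worst-Case Correlation).**

(i) If $\Sigma$ is positive definite with condition number $\kappa$, then
$$r\big(\mathcal N(m,\Sigma)\big)=-\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .$$

(ii) If $\rho$ is uniform on $[0,1]^d$, then for every $d\ge2$,
$$-\frac{35}{37}\ \le\ r(\rho)\ \le\ -\frac1{25}.$$

Thus anisotropic priors allow correlations arbitrarily close to $-1$. The cube does not, however large the dimension. Its negative correlation is still enough to invert almost all pairs by a fixed margin.

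**Corollary 4.6 (Inversion by a Fixed Angle).** Let $\eta$ be an absolutely continuous, non-Gaussian law on $\mathbb R$. There are $\alpha,c,C>0$ such that, for every $d\ge2$, the prior $\eta^{\otimes d}$ admits regular outcome laws with
$$\mathbb P\big(\langle\Delta_0,\Delta_1\rangle<-\alpha\,|\Delta_0|\,|\Delta_1|\big)\ \ge\ 1-Ce^{-cd}.$$
For uniform $\eta$, any $\alpha<1/25$ is allowed.

**Remark 4.7.** The laws in Corollary 4.6 are built from copies of two fixed planar laws, so they do not degenerate as $d$ grows. The laws in Theorem 4.1 are very ill-conditioned, and that theorem asserts no margin. For the standard Gaussian prior, Theorem 4.3 limits any margin: if pairs are weighted by $|\Delta_0||\Delta_1|$, a share of at least $\alpha/(1+\alpha)$ has cosine at least $-\alpha$.

### 4.4 Several Interventions

For parent values $1,\dots,n$, let $G=(V(\phi_a,\phi_b))_{a,b}$ be the *cross-world covariance matrix*. Theorem 4.3 shows that its entries are nonnegative under a standard Gaussian prior. We now describe all its possible values.

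An $n\times n$ matrix is *completely positive semidefinite* if its entries are $\operatorname{tr}(A_aA_b)$ for some real positive semidefinite matrices $A_1,\dots,A_n$ of a common size. These matrices form a convex cone $\mathcal{CS}^n_+$, as one sees by taking direct sums.

**Theorem 4.8 (Cross-World Covariance Matrices).** Let the prior be $\mathcal N(0,I_d)$. As $d$ varies and $\mu_1,\dots,\mu_n$ range over laws with finite second moments, $G$ ranges exactly over $\mathcal{CS}^n_+$. Regular laws give a dense subset of this cone.

**Remark 4.9.** For scalar rank-preserving outcomes, $G_{ab}=\frac12\mathbb E|\Delta_a||\Delta_b|$. Hence $G$ is *completely positive*, that is, a Gram matrix of entrywise nonnegative vectors. The cone $\mathcal{CS}^n_+$ lies between the completely positive matrices and the entrywise nonnegative positive semidefinite matrices. The three cones coincide for $n\le4$ and are distinct for $n\ge5$ (Laurent and Piovesan, 2015).

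So, from five interventions onwards, the Gaussian OT model implies more than pairwise nonnegative correlation, and less than scalar rank preservation. For example, completely positive matrices satisfy Horn's inequality
$$\sum_{a\in\mathbb Z_5}(G_{aa}-2G_{a,a+1}+2G_{a,a+2})\ge0 .$$
Take planar mechanisms $X_a=\langle\theta_a,U\rangle\theta_a$, with $\theta_a$ the unit vector at angle $\pi a/5$. They give the matrix $G_{ab}=\cos^2(\pi(a-b)/5)$ of Fawzi et al. (2015), for which this sum is $5(1-\sqrt5/2)<0$.

## 5 Conclusion

Optimal transport from a fixed prior selects a unique counterfactual, but that counterfactual can reverse the order of almost all pairs of individuals. What can be guaranteed is rank preservation on average, and the isotropic Gaussian is the only prior that guarantees it. This gives a reason to prefer that prior when individuals should resemble their own counterfactuals.

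Two quantitative questions remain open. We have not proved a lower bound on the preserved fraction that matches $2^{1-d}$. We only show that our construction cannot do better for product priors (Remark B.2). We have also not determined $r(\rho)$ for the cube, and the constants in Theorem 4.5(ii) are not optimised.

# Appendices

## A Motivating Examples: Inversions on the Square

Let $U$ be uniform on $[-1,1]^2$.

**One inverted pair.** Take the positive definite linear mechanisms
$$T_0=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad T_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.$$
Both outcome laws are uniform on parallelograms, hence regular. If $u-u'=(t,0)$ with $t\neq0$, then $\Delta_0=t(1,2)$ and $\Delta_1=t(1,-2)$. Their inner product is $-3t^2$.

**Inversion on average.** Take $\phi_\pm(u)=\max(0,\ \pm u_1+2u_2-2)$. Then $\nabla\phi_\pm=(\pm1,2)\mathbf 1_{S_\pm}$, where $S_\pm$ is the triangle with vertices $(0,1)$, $(\pm1,1)$ and $(\pm1,\frac12)$.

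The triangles have disjoint interiors and probability $1/16$ each, so their indicators have correlation $-1/15$. The vectors $(1,2)$ and $(-1,2)$ have cosine $3/5$. Therefore
$$\operatorname{corr}(\phi_+,\phi_-)=-\tfrac1{25}. \tag{2}$$
These outcome laws are not regular. Lemma B.1 transfers the example to regular ones.

## B Proofs

### B.1 Reduction to Convex Functions

**Lemma B.1 (Approximation by Regular Laws).** Let $\phi:\mathbb R^d\to\mathbb R$ be convex. There are regular laws whose Brenier maps $T^{(n)}$ converge to $\nabla\phi$ in $\rho$-probability. If $\nabla\phi\in L^2(\rho)$, the convergence can be taken in $L^2(\rho)$.

*Proof.* This is the usual stability argument. Let $\mu=(\nabla\phi)_\sharp\rho$. Convolving with a small Gaussian and conditioning on a large ball gives regular laws $\mu^{(n)}\to\mu$ weakly. If $\mu$ has a finite second moment, we can arrange that the second moments converge too.

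The couplings $(\mathrm{id},T^{(n)})_\sharp\rho$ are tight, and every weak limit has cyclically monotone support. By McCann's uniqueness theorem, they converge to $(\mathrm{id},\nabla\phi)_\sharp\rho$.

Given $\delta>0$, choose a continuous map $S$ with $\mathbb E\min(1,|S-\nabla\phi|)<\delta$. Testing the couplings against $\min(1,|x-S(u)|)$ gives
$$\limsup_n\ \mathbb E\min(1,|T^{(n)}-\nabla\phi|)\le2\delta.$$
This proves convergence in probability. Together with convergence of second moments, it implies convergence in $L^2$. ∎

Consequently, $r(\rho)$ is also the infimum of $\operatorname{corr}(\phi,\psi)$ over all finite convex functions with $0<V(\phi),V(\psi)<\infty$. It is unchanged by translations and scalar dilations of $\rho$.

### B.2 Proof of Theorem 4.1

We construct mechanisms that, in a limit, invert every pair that is not ordered coordinatewise.

**Step 1: choice of coordinates.** Almost surely, every coordinate of $U-U'$ is nonzero. The possible sign vectors form $2^{d-1}$ antipodal pairs, so one such pair has probability at most $2^{1-d}$. After changing the signs of some basis vectors $e_i$, we may assume it is $\pm(1,\dots,1)$.

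Let $\mathcal I$ be the set of $(u,u')$ for which $u-u'$ has no zero coordinate and has coordinates of both signs. Then
$$\mathbb P((U,U')\in\mathcal I)\ge1-2^{1-d}.$$

**Step 2: the mechanisms.** Fix $M>1$ and put $\lambda_i=M^{d+1-i}$. For $1\le k\le d-1$ and $\delta\geq0$, define
$$p_k=\sum_{i\le k}\lambda_ie_i,\qquad q_k^\delta=\frac{\delta}{\lambda_k}e_k+\sum_{i>k}\lambda_ie_i .$$
For $\delta>0$, consider the convex functions
$$\phi_0(u)=\sum_{j=1}^{d-1}\delta^{2j}e^{\langle p_j,u\rangle},\qquad \phi_1(u)=\sum_{k=1}^{d-1}\delta^{-2k-1}e^{\langle q_k^\delta,u\rangle}.$$
For a fixed pair $(u,u')$, write $[p]=e^{\langle p,u\rangle}-e^{\langle p,u'\rangle}$. Then
$$\langle\Delta_0,\Delta_1\rangle=\sum_{j,k}\delta^{2(j-k)-1}\,\langle p_j,q_k^\delta\rangle\,[p_j]\,[q_k^\delta].$$
There are three kinds of terms.

- If $j<k$, the vectors $p_j$ and $q_k^\delta$ have disjoint supports, so the term vanishes.
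- If $j=k$, the inner product equals $\delta$ and cancels the prefactor.
- If $j>k$, the term is $O(\delta)$.

As $\delta\downarrow0$, the sum therefore converges pointwise to
$$\Xi_M(u,u')=\sum_{k=1}^{d-1}[p_k]\,[q_k^0]=\sum_{k=1}^{d-1}\Big(e^{\ell(u)}+e^{\ell(u')}-e^{\ell(w_k)}-e^{\ell(w_k')}\Big). \tag{3}$$
Here $\ell(u)=\sum_i\lambda_iu_i$. The points $w_k=(u_{\le k},u'_{>k})$ and $w_k'=(u'_{\le k},u_{>k})$ are obtained by exchanging the coordinates after position $k$.

**Step 3: the sign of the limit.** Fix $(u,u')\in\mathcal I$. By symmetry, assume $u_1>u_1'$. Choose $k\ge1$ with $u_{k+1}<u'_{k+1}$. Then
$$\ell(w_k)-\ell(u)=\sum_{i>k}M^{d+1-i}(u_i'-u_i),\qquad \ell(w_k)-\ell(u')=\sum_{i\le k}M^{d+1-i}(u_i-u_i').$$
Both are nonconstant polynomials in $M$ with positive leading coefficient, so both tend to $+\infty$. For large $M$, the single term $e^{\ell(w_k)}$ thus exceeds the sum of all positive terms in (3). Hence $\Xi_M(u,u')<0$ for all large $M$.

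**Step 4: conclusion.** By Fatou's lemma, we can fix $M$ with
$$\mathbb P(\Xi_M(U,U')<0)>1-2^{1-d}-\varepsilon.$$
By Fatou's lemma again, the same bound holds for $\mathbb P(\langle\Delta_0,\Delta_1\rangle<0)$ at some $\delta>0$.

Finally, apply Lemma B.1 to $\phi_0$ and $\phi_1$. The inner products for the approximating regular laws converge in probability. Since $(-\infty,0)$ is open, the bound holds for all sufficiently good approximations. ∎

**Remark B.2 (Optimality of the Construction).** Let $\rho$ be a product measure, and consider any kernel of the same form as (3):
$$\Xi(u,u')=\sum_k\big(F_k(u_{\le k})-F_k(u'_{\le k})\big)\big(H_k(u_{>k})-H_k(u'_{>k})\big).$$
Exchanging any subset of the coordinates $2,\dots,d$ between $U$ and $U'$ preserves their joint law. Exchanging those after position $k$ negates the $k$th term. So $\Xi$ sums to zero over the $2^{d-1}$ exchanges, and at least one of these values is nonnegative. Thus $\mathbb P(\Xi\ge0)\ge2^{1-d}$.

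### B.3 Proof of Theorem 4.3

We first recall the Gaussian covariance representation in the form we need.

**Lemma B.3 (Gaussian Representation).** Let $\rho=\mathcal N(0,\Sigma)$. To each finite convex $\phi$ with $\nabla\phi\in L^2(\rho)$ one can associate random symmetric positive semidefinite matrices $(A^\phi_t)_{0<t<1}$, on a common probability space, such that
$$V(\phi,\psi)=\int_0^1\mathbb E\operatorname{tr}\big(A_t^\phi\,\Sigma\,A_t^\psi\big)\,dt. \tag{4}$$
The assignment extends linearly to differences of such functions.

*Proof.* Let $W$ be a Brownian motion with $W_1\sim\rho$. For $0<t<1$, set $F_t(y)=\mathbb E\nabla\phi(y+W_{1-t})$. This map is smooth. It is cyclically monotone, being an average of translates of $\nabla\phi$. Hence it is the gradient of a convex function, and $A_t^\phi=DF_t(W_t)$ is symmetric positive semidefinite.

The process $F_t(W_t)$ is the square-integrable martingale of conditional expectations of $\nabla\phi(W_1)$. Itô's formula gives
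$$\nabla\phi(W_1)-\mathbb E\nabla\phi(W_1)=\int_0^1A_t^\phi\,dW_t,$$
and (4) is the Itô isometry. ∎

**Sufficiency.** Translate so that $m=0$. If $\Sigma=\sigma^2I$, the integrand in (4) is a positive multiple of the trace of a product of two positive semidefinite matrices. It is therefore nonnegative.

**Necessity.** Suppose that $\rho$ preserves ranks on average for all regular laws. By Lemma B.1, $V(\phi,\psi)\ge0$ for all Lipschitz convex $\phi,\psi$.

Fix $s,t\in\mathbb R$. For nonzero vectors $\theta,\omega$, take
$$\phi(u)=\max(0,\langle\theta,u\rangle-s),\qquad \psi(u)=\max(0,\langle\omega,u\rangle-t).$$
This gives
$$\langle\theta,\omega\rangle\,C(\theta,\omega)\ge0,\qquad\text{where }\ C(\theta,\omega)=\operatorname{Cov}\big(\mathbf 1_{\langle\theta,U\rangle>s},\ \mathbf 1_{\langle\omega,U\rangle>t}\big).$$
The function $C$ is continuous, because $\rho$ gives no mass to hyperplanes.

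Let $\theta\perp\omega$. Replacing $\omega$ by $\omega\pm\delta\theta$ and letting $\delta\downarrow0$ gives both $C(\theta,\omega)\ge0$ and $C(\theta,\omega)\le0$. Since $s,t$ were arbitrary, $\langle\theta,U\rangle$ and $\langle\omega,U\rangle$ are independent whenever $\theta\perp\omega$.

The Kac–Bernstein theorem (Feller, 1971, Section XV.8) states that if $Y,Z$ are independent and $Y+Z,\,Y-Z$ are independent, then $Y$ and $Z$ are Gaussian. For orthonormal $\theta,\omega$, the vectors $\theta+\omega$ and $\theta-\omega$ are also orthogonal. So the theorem applies to $Y=\langle\theta,U\rangle$ and $Z=\langle\omega,U\rangle$.

Since $d\ge2$, every projection of $U$ is Gaussian, and hence so is $U$. Its covariance satisfies $\langle\Sigma\theta,\omega\rangle=0$ whenever $\theta\perp\omega$. Thus every nonzero vector is an eigenvector, and $\Sigma=\sigma^2I$. Absolute continuity gives $\sigma>0$. ∎

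### B.4 Proof of Theorem 4.5

Both lower bounds follow by comparing $V$ with a form that is nonnegative on pairs of convex functions.

**Lemma B.4 (Comparison).** Let $V(\phi),V(\psi)>0$. Suppose a symmetric bilinear form $Q$ satisfies $Q(\phi,\psi)\ge0$, and $V(f)\le Q(f)\le KV(f)$ for all $f$ in the span of $\phi,\psi$. Then
$$\operatorname{corr}(\phi,\psi)\ge-\frac{K-1}{K+1}.$$

*Proof.* Normalise $V(\phi)=V(\psi)=1$, and let $c$ be the correlation. Then
$$2-2c=V(\phi-\psi)\le Q(\phi-\psi)\le Q(\phi+\psi)\le K(2+2c).$$
Rearranging gives the claim. ∎

#### B.4.1 Gaussian Priors

Translate so that $m=0$. Put $K=(1+\kappa)/(2\sqrt\kappa)$ and
$$Q(\phi,\psi)=K\int_0^1\mathbb E\operatorname{tr}\big(A_t^\phi\,\Sigma^{1/2}A_t^\psi\,\Sigma^{1/2}\big)\,dt .$$
This is nonnegative for convex $\phi,\psi$.

Work in an eigenbasis of $\Sigma$, with eigenvalues $s_1\le\dots\le s_d$. For a symmetric matrix $A$,
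$$\operatorname{tr}(A\Sigma A)=\sum_{i,j}\frac{s_i+s_j}2A_{ij}^2,\qquad \operatorname{tr}(A\Sigma^{1/2}A\Sigma^{1/2})=\sum_{i,j}\sqrt{s_is_j}\,A_{ij}^2 .$$
The ratio of the arithmetic to the geometric mean of $s_i,s_j$ lies in $[1,K]$. Hence $V(f)\le Q(f)\le KV(f)$, and Lemma B.4 gives
$$r(\rho)\ge-\frac{K-1}{K+1}=-\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2.$$

For the reverse inequality, take $\phi_\pm(u)=\frac12\langle\theta_\pm,u\rangle^2$ with $\theta_\pm=e_1\pm\kappa^{-1/4}e_d$. The cosine between $\theta_+$ and $\theta_-$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The correlation between $\langle\theta_+,U\rangle$ and $\langle\theta_-,U\rangle$ is the negative of this number. Their product is $\operatorname{corr}(\phi_+,\phi_-)$, which proves (i). ∎

#### B.4.2 The Uniform Prior on the Cube

The upper bound follows from (2), using the first two coordinates.

For the lower bound, we work on $[0,\pi]^d$. By mollifying the Lipschitz potentials, it suffices to treat convex functions that are smooth on the closed cube.

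Write $\|\cdot\|$ for the norm of $L^2(\rho)$ and $\mathbb E_i$ for averaging over $u_i$. For $k\in\mathbb N_0^d$, let $\chi_k=\prod_{i:k_i>0}\sqrt2\cos(k_iu_i)$. These functions form an orthonormal basis, and we write $\hat f(k)=\mathbb E[f\chi_k]$. For smooth $f$, set
$$h_i^f=\partial_if-\mathbb E_i\partial_if,\qquad M_{ij}^f=\sin u_i\,\sin u_j\ \partial_i\partial_jf .$$
Define two symmetric bilinear forms:
$$D(\phi,\psi)=\sum_i\mathbb E\big[h_i^\phi h_i^\psi\big],\qquad N(\phi,\psi)=\sum_{i,j}\sum_k\frac{\hat M_{ij}^\phi(k)\,\hat M_{ij}^\psi(k)}{1+|k|^2}.$$
We will apply Lemma B.4 with $Q=10N+16D$ and $K=36$.

**Step 1: both forms are nonnegative on convex pairs.** Let $\phi,\psi$ be convex. Then $\partial_i\phi$ and $\partial_i\psi$ are nondecreasing in $u_i$. Chebyshev's association inequality in that variable gives $D(\phi,\psi)\ge0$.

The matrix fields $M^\phi$ and $M^\psi$ are positive semidefinite. The Neumann heat semigroup, given by $P_t\chi_k=e^{-t|k|^2}\chi_k$, has a nonnegative kernel. So $P_tM^\psi$ is also positive semidefinite, and
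$$N(\phi,\psi)=\int_0^\infty e^{-t}\,\mathbb E\operatorname{tr}\big(M^\phi\,P_tM^\psi\big)\,dt\ge0 .$$

In the next two steps $f$ is any smooth function, and $V,D,N$ denote $V(f),D(f),N(f)$. All three are unchanged when a linear function is added to $f$. We may therefore assume $\mathbb E\nabla f=0$, so that $V=\sum_i\|\partial_if\|^2$.

**Step 2: $Q(f)\le36V$.** Clearly $D\le V$. We show that $N\le2V$.

Fix $j$. Take finite cosine sums $g_1,\dots,g_d$, and set $v_i=\sin u_i\sin u_j\,g_i$. Each $v_i$ vanishes on the faces $u_i\in\{0,\pi\}$, together with its tangential derivatives. Integration by parts therefore gives
$$\sum_i\mathbb E[M^f_{ij}g_i]=-\mathbb E[\partial_jf\ \operatorname{div}v],$$
and
$$\mathbb E(\operatorname{div}v)^2=\sum_{i,l}\mathbb E[\partial_lv_i\,\partial_iv_l]\le\sum_i\mathbb E|\nabla v_i|^2 .$$
The function $\sin u_i\sin u_j$ and its gradient both have norm at most one, including when $i=j$. Hence
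$$\mathbb E|\nabla v_i|^2\le2\,\mathbb E\big(g_i^2+|\nabla g_i|^2\big)=2\sum_k(1+|k|^2)\,\hat g_i(k)^2 .$$
Applying Cauchy–Schwarz and taking the supremum over the $g_i$ yields
$$\sum_{i}\sum_k\frac{\hat M^f_{ij}(k)^2}{1+|k|^2}\le2\|\partial_jf\|^2 .$$
Summing over $j$ gives $N\le2V$, and so $Q(f)\le36V$.

**Step 3: $V\le Q(f)$.** Put $c_k=\hat f(k)$. Expand $\partial_if$ in sines in the variable $u_i$ and in cosines in the other variables. Its coefficients are $-k_ic_k$, so
$$V=\sum_k|k|^2c_k^2 .$$
Split $|k|^2=n(k)+q(k)$, where $n(k)=\#\{i:k_i=1\}$ and $q(k)=\sum_{i:k_i\ge2}k_i^2$.

If $i\ne j$ and $k_i=k_j=1$, two integrations by parts give $\hat M^f_{ij}(k-e_i-e_j)=c_k/2$. Keeping only these terms of $N$, we obtain
$$4N\ge\sum_{|k|^2\ge2}\frac{n(n-1)}{n+q-1}\,c_k^2 .$$
For $|k|^2\ge2$, either $q=0$ or $q\ge4$. In both cases
$$n-\frac{n(n-1)}{n+q-1}=\frac{nq}{n+q-1}\le q .$$
It follows that
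$$V\le\sum_ic_{e_i}^2+4N+2R,\qquad\text{where }\ R=\sum_kq(k)c_k^2. \tag{5}$$

It remains to bound the first and last terms. Let $b_i=\sqrt2\sin u_i$. It has norm one and variance $\beta=1-8/\pi^2<1/5$. Since $\mathbb E\partial_if=0$,
$$c_{e_i}=-\mathbb E[b_i\,\partial_if]=-\mathbb E\big[(b_i-\mathbb Eb_i)\,h_i^f\big].$$
Thus $\sum_ic_{e_i}^2\le\beta D$.

Next, let $\Pi_ig=g-b_i\,\mathbb E_i[b_ig]$ be the orthogonal projection that removes the first sine mode in $u_i$. Then $R=\sum_i\|\Pi_i\partial_if\|^2$. If $g$ does not depend on $u_i$, then $\|\Pi_ig\|^2=\beta\|g\|^2$. Writing $\partial_if=\mathbb E_i\partial_if+h_i^f$ and using $(x+y)^2\le\frac32x^2+3y^2$, we get
$$R\le\sum_i\Big(\sqrt\beta\,\|\mathbb E_i\partial_if\|+\|h_i^f\|\Big)^2\le\tfrac32\beta V+3D .$$

Substituting both bounds in (5) gives
$$V\le4N+\tfrac35V+\tfrac{31}5D .$$
Hence $V\le10N+16D=Q(f)$. Lemma B.4 now gives $r(\rho)\ge-35/37$. ∎

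### B.5 Proof of Corollary 4.6

By Theorem 4.3, $r(\eta^{\otimes2})<0$. Fix $0<\alpha<-r(\eta^{\otimes2})$. For uniform $\eta$, (2) allows any $\alpha<1/25$. Choose two regular planar laws whose potentials have correlation below $-\alpha$, and rescale them so that $V(\phi_0)=V(\phi_1)=1$.

Apply these planar mechanisms to $\lfloor d/2\rfloor$ disjoint pairs of coordinates. If $d$ is odd, map the last coordinate increasingly to the uniform law on $[0,1]$. The resulting maps are Brenier maps, and their outcome laws are regular.

The quantity
$$Z=\langle\Delta_0,\Delta_1\rangle+\tfrac\alpha2\big(|\Delta_0|^2+|\Delta_1|^2\big)$$
is a sum of $\lfloor d/2\rfloor$ independent, identically distributed, bounded variables with negative mean, plus at most one bounded term. Hoeffding's inequality gives $\mathbb P(Z\ge0)\le Ce^{-cd}$. When $Z<0$, the arithmetic–geometric mean inequality gives $\langle\Delta_0,\Delta_1\rangle<-\alpha|\Delta_0||\Delta_1|$. ∎

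### B.6 Proof of Theorem 4.8

A Brenier potential for a Gaussian prior is finite everywhere, since its domain is convex and has full measure. So Lemma B.3 applies. Let $\tau$ be uniform on $(0,1)$ and independent of the Brownian motion. By (4), $G$ is the expectation of the integrable random matrix
$$\big(\operatorname{tr}(A_\tau^{\phi_a}A_\tau^{\phi_b})\big)_{a,b}\in\mathcal{CS}^n_+ .$$
In finite dimensions, the expectation of an integrable random element of a convex set belongs to that set, whether or not the set is closed. Hence $G\in\mathcal{CS}^n_+$.

Conversely, let $A_1,\dots,A_n$ be positive semidefinite matrices of size $d$, padded with zeros if necessary so that $d\ge2$. The potentials $\phi_a(u)=\frac12\langle A_au,u\rangle$ are convex, and $V(\phi_a,\phi_b)=\operatorname{tr}(A_aA_b)$. So every element of $\mathcal{CS}^n_+$ occurs. By Lemma B.1, each is a limit of matrices arising from regular laws. ∎
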